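# Steering a Small-Spread Square-Root Ensemble with Its Free Orthogonal Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The square-root ensemble Kalman update contains an orthogonal matrix that the user may choose freely. In a single update this matrix has no effect on the shape of the ensemble, meaning the ensemble up to affine maps. We ask what it can do when the filter is cycled with a smooth, locally invertible, deterministic model. The analysis means are assumed to stay in a compact set, and the analysis covariances to be comparable to $\sigma^2I$ with $\sigma$ small.

In dimension $p\ge2$, if a nondegeneracy condition on the second derivative of the model holds at bounded intervals, the matrix controls the shape completely. Any ensemble of $n\ge p+2$ distinct members can be brought within $O(\sigma)$ of any other such shape in $O(1/\sigma)$ cycles and kept there forever. Both orders are optimal for targets that lie on no quadric. For an analytic model that is not linear fractional, the condition holds at almost every mean and covariance, and for Hénon maps it always holds. In dimension one, if the Schwarzian derivative has a fixed strict sign, every choice of the matrices collapses the ensemble to at most three clusters.

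## 1. Introduction

A deterministic ensemble Kalman filter (EnKF) moves all members by one affine map, chosen to produce the analysis mean and covariance. These two moments determine the map only up to a $p\times p$ orthogonal matrix $U$. Lei, Bickel, and Snyder (2010) studied how one update responds to a small contamination of a Gaussian forecast. They found the deterministic filter more sensitive to wild outliers than the stochastic filter, because an affine map cannot repair an outlier, and they found that $U=I$ is the stable choice when the observation is uninformative. They left the sequential problem open.

What is known about that problem is unfavorable to the deterministic filter. With nonlinear models its ensemble can split into an outlier and a cluster (Lawson and Hansen 2004; Amezcua et al. 2012). The usual remedies add noise or mix the members by a random $n\times n$ rotation (Sakov and Oke 2008), and so leave the class of affine updates. With linear models, the stochastic mean-field filter forgets a non-Gaussian initial law, given detectability and nondegenerate model noise (Hoffmann et al. 2026), while the fully deterministic filter never does (Taghvaei et al. 2020). The rotational freedom is then only a gauge (Abedi and Surace 2019).

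This paper asks whether the sequence $U_0,U_1,\dots$ alone can remove the outliers of an ensemble and keep it nearly Gaussian. The reason to hope so is that $U_t$ sets the orientation in which the ensemble meets the nonlinearity of the next forecast.

We answer the question for ensembles of small spread and full rank. In dimension $p\ge2$, under a nondegeneracy condition, any shape with distinct members can be reached from any other and held forever, although the future observations are unknown. Under the same assumptions, an infinite ensemble with a compactly supported density can be made nearly Gaussian and kept so for any prescribed power of $1/\sigma$ cycles. For scalar models with a Schwarzian derivative of fixed strict sign, no choice prevents collapse.

The closest mathematical work is on ensemble controllability. Flows of a few polynomial vector fields can carry any finite set of points to any other (Cuchiero et al. 2020; see also Agrachev and Sarychev 2020), and so can the flows of any nonlinear affine-invariant family (Cheng et al. 2023). We use their Lie bracket argument to plan a path. In those results the controller selects the vector field and stops on arrival. Here the nonlinear map is set by the data, can only be rotated, and cannot be switched off, so its higher-order terms keep accumulating. The main step is to cancel these terms online. Canceling an unwanted evolution by interleaved rotations is the idea of dynamical decoupling in quantum control (Viola et al. 1999), and our selection rule is that of Blackwell (1956).

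Section 2 describes the setting, Section 3 states the results, and Section 4 gives examples. The main proofs are in the appendices.

## 2. The cycled square-root filter

### *a. The filter and the shape of its ensemble*

The model $T$ is a smooth map from an open set $D\subset\mathbb R^p$ to $\mathbb R^p$, with invertible Jacobian matrix $T'$. Let $\mu_t^{\rm f}$ and $P_t^{\rm f}$ be the sample mean and covariance of the forecast ensemble, and let

$$z_t^{(i)}=(P_t^{\rm f})^{-1/2}\bigl(x_t^{{\rm f}(i)}-\mu_t^{\rm f}\bigr),\qquad 1\le i\le n,$$

be the *standardized* ensemble. One cycle is

$$x_t^{{\rm a}(i)}=\mu_t^{\rm a}+(P_t^{\rm a})^{1/2}U_tz_t^{(i)},\qquad x_{t+1}^{{\rm f}(i)}=T\bigl(x_t^{{\rm a}(i)}\bigr),\tag{1}$$

where $U_t$ belongs to the orthogonal group $O(p)$. The analysis step is that of Lei et al. (2010, eq. 3). We also allow $n=\infty$. An ensemble is then a bounded random vector, and maxima over members are essential suprema.

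Write $w\sim w'$ if an invertible affine map carries the ensemble $w$ to $w'$, member by member. An equivalence class is a *shape*. The distance between the shapes of two standardized ensembles is

$$d(z,z')=\min_{O\in O(p)}\max_i\bigl|z^{(i)}-Oz'^{(i)}\bigr|.$$

The analysis ensemble in (1) has the same shape as $z_t$, whatever $U_t$ is.

### *b. The small-spread regime*

We do not specify how the analysis moments are computed, so any observation operator, inflation or localization of the moments is allowed. We assume the following.

**(H1)** $P_t^{\rm a}=\sigma^2V_t$, and $(\mu_t^{\rm a},V_t)$ stays in a fixed compact subset $\mathcal K$ of $D\times\{V>0\}$.

This describes a filter that is supplied with accurate observations. The pair $(\mu_t^{\rm a},V_t)$ may depend on the past in any way, including on earlier choices of $U$. A *rule* selects $U_t$ from the information available once this pair has been computed. The initial standardized ensemble $z_0$ is held fixed as $\sigma\to0$. Constants never depend on $\sigma$, on $t$, or on the particular sequence of analysis moments.

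## 3. What the orthogonal matrix can do

### *a. Intuition and the nondegeneracy condition*

For $m\in D$ and an invertible matrix $A$, put

$$Q_m(u)=\tfrac12T'(m)^{-1}T''(m)[u,u],\qquad Q^A(u)=A^{-1}Q(Au).$$

Taylor expansion of (1) gives

$$z_{t+1}\sim z_t+\sigma\,Q_{\mu_t^{\rm a}}^{V_t^{1/2}U_t}(z_t)+O(\sigma^2),\tag{2}$$

where maps act on ensembles member by member. Thus $U_t$ selects a quadratic vector field. Replacing $U_t$ by $-U_t$ reverses that field but leaves the cubic term unchanged, so in $L$ cycles the cubic terms can accumulate to order $L\sigma^2$.

Now apply quadratic fields $q,q',-q,-q'$ for $L$ cycles each. The net effect is their Lie bracket, a cubic field, with size $L^2\sigma^2$. This outweighs the cubic drift once $L$ exceeds a constant that does not depend on $\sigma$, and the same comparison holds in every degree. In dimension one all homogeneous quadratic fields are proportional, and their brackets vanish.

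Let $\mathcal Q$ be the space of homogeneous quadratic vector fields on $\mathbb R^p$, with a rotation-invariant inner product. Note that

$$\operatorname{div}Q_m(u)=u\cdot\nabla\log|\det T'(m)|.\tag{3}$$

When $p\ge2$ and $\det T'$ is constant, which we call the *constant-Jacobian case*, we therefore let $\mathcal Q$ contain only the divergence-free fields.

Define $\gamma(m,V)$ as the radius of the largest ball about $0$ in $\mathcal Q$ that lies in the convex hull of

$$\bigl\{Q_m^{V^{1/2}U}:U\in O(p)\bigr\}.$$

This set is symmetric about $0$. Hence $\gamma$ is continuous, and it is positive exactly when the set spans $\mathcal Q$. Our second assumption, for fixed $\gamma_0>0$ and $\ell\ge1$, is the following.

**(H2)** Among any $\ell$ consecutive cycles there is one with $\gamma(\mu_t^{\rm a},V_t)\ge\gamma_0$.

### *b. Finite ensembles*

**Theorem 1.** *Assume (H1) and (H2), with $p\ge2$ and $p+2\le n<\infty$. Let $z_0$ and $z_*$ be standardized ensembles, each with distinct members. There are $C,\sigma_0>0$ such that for $\sigma\le\sigma_0$:*

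*(i) Some rule achieves*

$$d(z_t,z_*)\le C\sigma\qquad\text{for all }t\ge C/\sigma.$$

*(ii) Every rule satisfies $d(z_t,z_0)\le Ct\sigma$. If no nonzero polynomial of degree at most two vanishes at all members of $z_*$, then every rule also satisfies*

$$\limsup_{t\to\infty}d(z_t,z_*)\ge\sigma/C.$$

*Proof.* See Appendix B. □

For example, $z_0$ may be a sample from the contaminated model of Lei et al. (2010), and $z_*$ a good $n$-point approximation to $N(0,I)$. The outliers are then removed permanently, although every analysis step is affine and has exactly the prescribed mean and covariance. If $z_*$ is centrally symmetric, all standardized third moments stay $O(\sigma)$. Those of a Gaussian random sample are of order $n^{-1/2}$.

### *c. Large ensembles*

The constants in Theorem 1 depend on $n$, and the rule looks at the individual members. Both features can be avoided if the shape is only to be preserved over a long finite horizon. Let $W_2$ denote the quadratic Wasserstein distance.

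**Theorem 2.** *Assume (H1) and (H2). Let $p\ge2$, and let $k\ge2$ be any integer.*

*(i) For each $M$ there are $C,\sigma_0>0$, independent of $n\le\infty$, with the following property. For $\sigma\le\sigma_0$ there is a rule, using only the model and the forecast and analysis means and covariances, such that $\max_i|z_0^{(i)}|\le M$ implies*

$$d(z_t,z_0)\le C(\sigma+t\sigma^k)\qquad\text{for }t\le\sigma^{-k}/C.$$

*This also holds for $p=1$ and $k=2$.*

*(ii) Let $n=\infty$, and let $z_0$ be bounded and have a density. For each $\varepsilon>0$ there are $C,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, some rule achieves*

$$W_2\bigl(\operatorname{law}(z_t),N(0,I)\bigr)\le\varepsilon\qquad\text{for }C/\sigma\le t\le\sigma^{-k}.$$

*Proof.* See Appendix B. □

Part (i) says that the effect of the nonlinearity on the shape can be canceled to any order in the spread.

### *d. Which models are nondegenerate*

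Call a quadratic field *radial* if it equals $(a\cdot u)u$ for some vector $a$. For $p\ge2$ this is the same as $Q(u)$ being parallel to $u$ for all $u$. Call $T$ *linear fractional* if it is an affine map divided by a scalar affine function.

**Proposition 3.** *Let $p\ge2$.*

*(i) Suppose that $Q_m$ is not radial, and that either $\det T'$ is constant or its gradient at $m$ is nonzero. Then $\gamma(m,V)>0$ for almost every $V$.*

*(ii) If $D$ is connected and $T$ is real analytic and not linear fractional, then $\gamma>0$ on an open set of full measure.*

*(iii) If $T$ is linear fractional and $p+3\le n<\infty$, then for almost every target configuration, $d(z_t,z_*)$ has a positive lower bound that does not depend on $t$, $\sigma$ or the rule.*

*Proof.* See Appendix B. □

Linear models fall under (iii). The nonlinearity that makes the ensemble non-Gaussian is therefore also what allows it to be corrected.

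### *e. The scalar case*

For $p=1$ the only choice is a sign, and Theorem 2(i) shows that signs can preserve the shape for $o(\sigma^{-2})$ cycles. Beyond that time there is an obstruction, the Schwarzian derivative

$$\mathcal ST=\frac{T'''}{T'}-\frac32\Bigl(\frac{T''}{T'}\Bigr)^2.$$

**Theorem 4.** *Assume (H1), with $p=1$, $4\le n<\infty$ and $z_0^{(1)}<\dots<z_0^{(n)}$. There are $C,\sigma_0>0$ such that for $\sigma\le\sigma_0$, every sequence $U_t\in\{-1,1\}$, and all $i<j<k<l$:*

*(i) If $\mathcal ST(m)<0$ for all $(m,V)\in\mathcal K$, then*

$$\sum_{t\ge0}\bigl|z_t^{(j)}-z_t^{(i)}\bigr|\,\bigl|z_t^{(l)}-z_t^{(k)}\bigr|\le C\sigma^{-2}.$$

*Every limit point of $z_t$ consists of two groups of coincident members, with at most one member between them.*

*(ii) If $\mathcal ST(m)>0$ for all $(m,V)\in\mathcal K$, then*

$$\sum_{t\ge0}\bigl|z_t^{(k)}-z_t^{(j)}\bigr|\,\bigl|z_t^{(l)}-z_t^{(i)}\bigr|\le C\sigma^{-2}.$$

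*In every limit point, all members other than the two extreme ones coincide.*

*Proof.* See Appendix B. □

In either case the ensemble spends only $O(\sigma^{-2})$ cycles near any given shape with distinct members, even if the signs are chosen with knowledge of the future.

## 4. Examples

### *a. Hénon maps*

For these models both assumptions can be verified for a standard filter. Let

$$T(x)=(1-\alpha x_{p-1}^2+\beta x_p,\;x_1,\dots,x_{p-1}),\qquad \alpha\beta\ne0,\quad p\ge2.$$

For $p=2$ this is the map of Hénon (1976). Observe the full state with error covariance $\sigma^2I$, and use a constant inflation factor $\lambda$:

$$K_t=\lambda P_t^{\rm f}(\lambda P_t^{\rm f}+\sigma^2I)^{-1},\qquad \mu_t^{\rm a}=\mu_t^{\rm f}+K_t(y_t-\mu_t^{\rm f}),\qquad P_t^{\rm a}=\sigma^2K_t.$$

**Corollary 5.** *Let $p+2\le n<\infty$ and $P_0^{\rm f}=\sigma^2I$. Suppose that $|\mu_0^{\rm f}|\le Y$ and that $|y_t|\le Y$ for all $t$. If $\lambda$ exceeds a constant depending only on $T$ and $Y$, then (H1) and (H2) hold for all small $\sigma$, under every rule. Hence Theorem 1 applies.*

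*Proof.* Suppose $|\mu_t^{\rm a}|\le Y+1$ and $I/2\le V_t\le I$. For small $\sigma$, Taylor expansion gives $|\mu_{t+1}^{\rm f}|\le C$ and $P_{t+1}^{\rm f}\ge\sigma^2I/C$, with $C$ depending only on $T$ and $Y$. The initial forecast satisfies the same bounds. They imply $0\le I-K_{t+1}\le(C/\lambda)I$. Since $V_{t+1}=K_{t+1}$ and

$$\mu_{t+1}^{\rm a}-y_{t+1}=(I-K_{t+1})(\mu_{t+1}^{\rm f}-y_{t+1}),$$

induction gives (H1) for large $\lambda$.

The Jacobian determinant is constant, and $Q_m(u)=-(\alpha/\beta)u_{p-1}^2e_p$. Every $Q_m^A$ is therefore a nonzero field $(a\cdot u)^2v$ with $a\cdot v=0$. Its orthogonal conjugates span $\mathcal Q$, by Lemma 6(i) below. Thus $\gamma>0$ everywhere, and (H2) holds with $\ell=1$ by compactness. □

The scalar analogue $T(x)=1-\alpha x^2$ behaves in the opposite way. Here $\mathcal ST=-3/(2x^2)$, so Theorem 4(i) applies whenever (H1) holds with $D=\mathbb R\setminus\{0\}$.

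### *b. The Lorenz 63 system*

The time-$h$ map of the Lorenz (1963) system has constant Jacobian determinant. On a given compact set, $T''$ is nowhere zero when $h$ is small. A nonzero divergence-free quadratic field is not radial, so Proposition 3(i) applies at every such $m$.

Fix $\eta>0$. By continuity and compactness there is $\gamma_0>0$ such that each $(m,V)\in\mathcal K$ has a $V'$ with $|V'-V|<\eta$ and $\gamma(m,V')\ge\gamma_0$. Given (H1), one can therefore enforce (H2) by an arbitrarily small relative change of the analysis covariance. We have not proved (H2) for the unmodified Lorenz filter.

## 5. Conclusion

For a small-spread ensemble in two or more dimensions, under (H2), the free orthogonal matrix is enough to reach and maintain any shape with distinct members. The persistence of outliers is then a consequence of how the matrix is chosen. For scalar models with a Schwarzian derivative of fixed strict sign, collapse is a consequence of the affine update itself. Scalar experiments can therefore misrepresent what deterministic filters are able to do.

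The results concern the shape of the ensemble, and we do not estimate its distance to the Bayes posterior. They require a covariance of full rank and a model without random forcing of the members. The rules use derivatives of the model, and we have not estimated the constants, which may be very large. Whether a low-order version of the rule is useful at realistic spreads remains open.

## APPENDIX A

## Polynomial vector fields and an online cancellation lemma

Let $\mathfrak g_j$ be the space of homogeneous polynomial vector fields of degree $j+1$, restricted to divergence-free fields in the constant-Jacobian case. Thus $\mathfrak g_1=\mathcal Q$. A *shear* is a field $(a\cdot u)^rv$ with $a\cdot v=0$. We write $e^q$ for the time-one flow of a field $q$.

We use the Chow–Rashevskii theorem in the following form (Agrachev and Sachkov 2004, ch. 5). If a family of smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many arcs of integral curves of the family, run forward or backward.

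The next lemma collects known facts (compare Andersén 1990; Cuchiero et al. 2020). We include the proof for completeness.

**Lemma 6.** *Let $p\ge2$.*

*(i) The shears of degree $r$ span the divergence-free homogeneous fields of degree $r$.*

*(ii) The brackets $[\mathfrak g_1,\mathfrak g_j]$ span $\mathfrak g_{j+1}$.*

*(iii) Fields in $\mathfrak g_1\oplus\dots\oplus\mathfrak g_n$ take arbitrary prescribed values at any $n$ distinct nonzero points.*

*Proof.* (i) If $f$ is divergence-free of degree $r$, Euler's identity gives

$$f=\sum_{i<j}\bigl(\partial_jH_{ij}\,e_i-\partial_iH_{ij}\,e_j\bigr),\qquad H_{ij}=\frac{f_iu_j-f_ju_i}{r+p-1}.$$

Each $H_{ij}$ is a linear combination of powers $(a\cdot u)^{r+1}$, and each power contributes a shear.

(ii) The span of the brackets is invariant under linear changes of coordinates, and it contains

$$[u_1^2e_1-2u_1u_2e_2,\;u_1^{j+1}e_2]=(j+3)u_1^{j+2}e_2.$$

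It therefore contains all shears of degree $j+2$, and so all divergence-free fields of that degree. Outside the constant-Jacobian case it also contains $[u_2^2e_2,\,u_1^{j+1}e_2]$, whose divergence is $-2u_1^{j+1}$. By invariance, every homogeneous polynomial of degree $j+1$ is then the divergence of a field in the span.

(iii) Choose $a$ so that $a\cdot u$ takes distinct nonzero values at the points. Let $v\perp a$, and let $f(s)$ be $s^2$ times a suitable polynomial of degree $n-1$. Then $f(a\cdot u)v$ equals $v$ at one chosen point and vanishes at the others. Two nonparallel choices of $a$ give vectors $v$ that span $\mathbb R^p$. □

Fix $k\ge2$, with $k=2$ if $p=1$. Let $G$ be the set of polynomial maps $g$ of degree at most $k$ with $g(0)=0$ and $g'(0)=I$. In the constant-Jacobian case we also require $\det g'(u)=1+O(|u|^k)$. Under composition truncated at degree $k$, $G$ is a simply connected nilpotent Lie group with Lie algebra $\mathfrak g_1\oplus\dots\oplus\mathfrak g_{k-1}$. We regard it as a matrix group through its action on truncated polynomials.

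Let $\pi g\in\mathfrak g_1$ be the quadratic part of $g$. For any map $g$, put

$$(\delta_sg)(u)=s^{-1}g(su).$$

On $G$, the dilation $\delta_s$ is an automorphism that multiplies $\mathfrak g_j$ by $s^j$.

By Lemma 6(ii), or trivially if $k=2$, $G$ is a Carnot group. Its Carnot–Carathéodory norm $\|g\|$ is the infimum of $\int_0^1|q(\tau)|\,d\tau$ over paths $\dot Y=q(\tau)Y$ from the identity to $g$, with $q(\tau)\in\mathfrak g_1$. We use the following standard properties (see Le Donne 2017). The infimum is finite and is attained with $|q|$ constant. The norm is continuous and has compact balls. Finally,

$$\|gh\|\le\|g\|+\|h\|,\qquad\|g^{-1}\|=\|g\|,\qquad\|\delta_sg\|=s\|g\|,\qquad\|\exp q\|\le|q|\quad(q\in\mathfrak g_1).$$

**Lemma 7.** *Let $\mathcal C\subset G$ be compact, let $\gamma_1>0$, and put $\kappa=\gamma_1/\ell$. The following holds for every sufficiently large multiple $L$ of $\ell$.*

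*Suppose $\|g\|\le\kappa L$. Compact sets $S_0,\dots,S_{L-1}\subset\mathcal C$ are revealed one at a time, and each may depend on earlier choices. Suppose the convex hull of $\pi S_t$ always contains $0$, and contains the ball of radius $\gamma_1$ about $0$ at least once in every $\ell$ consecutive steps. Then one can choose $s_t\in S_t$, without knowing the later sets, so that*

$$\|s_{L-1}\cdots s_0\,g\|\le\kappa L/2.$$

*Proof.* Constants in this proof do not depend on $L$. Take a path $\dot Y=qY$ from the identity to $\delta_{1/L}g^{-1}$ with $|q(\tau)|\le\kappa$.

Divide the steps into windows of length $\ell$, numbered from $j=0$. At the first step of window $j$ at which the hull contains the ball, set

$$\theta_t=L\int_{j\ell/L}^{(j+1)\ell/L}q(\tau)\,d\tau.$$

At all other steps set $\theta_t=0$. Since $|\theta_t|\le\kappa\ell=\gamma_1$, the vector $\theta_t$ always lies in the convex hull of $\pi S_t$.

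Let $E_t=\sum_{r<t}(\pi s_r-\theta_r)$, and choose $s_t$ to minimize $\langle E_t,\pi s\rangle$ over $s\in S_t$. Then $\langle E_t,\pi s_t-\theta_t\rangle\le0$. Hence $|E_{t+1}|^2\le|E_t|^2+C$, and so $|E_t|\le C\sqrt L$.

For $t/L\le\tau<(t+1)/L$, put

$$\tilde q(\tau)=L\log(\delta_{1/L}s_t)=\pi s_t+O(1/L).$$

The function $\tilde q$ is bounded, and the bound on $E_t$ gives

$$\sup_{\tau\le1}\Bigl|\int_0^\tau(\tilde q-q)\Bigr|\le CL^{-1/2}.\tag{A1}$$

The solution of $\dot{\tilde Y}=\tilde q\tilde Y$ that starts at the identity ends at $\tilde Y(1)=\delta_{1/L}(s_{L-1}\cdots s_0)$. Moreover,

$$Y(1)^{-1}\tilde Y(1)-I=\int_0^1Y^{-1}(\tilde q-q)\tilde Y\,d\tau.$$

Both $Y^{-1}$ and $\tilde Y$ are uniformly bounded and Lipschitz. Integration by parts and (A1) show that the right side is $O(L^{-1/2})$. By continuity of the norm,

$$\|s_{L-1}\cdots s_0\,g\|=L\,\bigl\|\tilde Y(1)Y(1)^{-1}\bigr\|=o(L),$$

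uniformly in $g$ and in the sets $S_t$. □

## APPENDIX B

## Proofs of the results in Section 3

### *One cycle and one block*

Call an ensemble $w$ *$M$-regular* if $\max_i|w^{(i)}|\le M$ and its covariance is at least $I/M$. Errors between ensembles are measured by the maximum over members. On $M$-regular ensembles, standardization is Lipschitz, uniformly in $n$.

Suppose $z_t\sim w$, where $w$ is $M$-regular with mean $\bar w$. Then $z_t=B^{-1}(w-\bar w)$, where $BB^{\rm T}$ is the covariance of $w$. Put

$$A=V_t^{1/2}U_tB^{-1},\qquad c=\mu_t^{\rm a}-\sigma A\bar w,\qquad \psi_{c,A}(u)=A^{-1}T'(c)^{-1}\bigl[T(c+Au)-T(c)\bigr].$$

The analysis ensemble is $c+\sigma Aw$. Hence, exactly,

$$x_{t+1}^{\rm f}=T(c)+\sigma T'(c)A\,(\delta_\sigma\psi_{c,A})(w),\qquad\text{so}\qquad z_{t+1}\sim(\delta_\sigma\psi_{c,A})(w).\tag{B1}$$

By (H1), $A$ and $A^{-1}$ are bounded. For small $\sigma$, the maps $\psi_{c,A}$ are therefore defined on a fixed neighborhood of $0$, with uniformly bounded derivatives of each order. Their Taylor polynomials of degree $k$ belong to $G$. In particular $(\delta_\sigma\psi_{c,A})(w)=w+O(\sigma)$, so the forecast covariance remains invertible. Taking $w=z_t$ gives (2).

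**Lemma 8.** *Assume (H1) and (H2), and fix $k$ and $M$. There are $L,\rho,C,\sigma_0$, independent of $n$, with the following property for $\sigma\le\sigma_0$.*

*Suppose $z_t\sim(\delta_\sigma g)(b)$, where $b$ is $M$-regular and $\|g\|\le\rho$. Let $q\in\mathfrak g_1$ with $|q|\le1$. Then $U_t,\dots,U_{t+L-1}$ can be chosen online so that $z_{t+L}\sim w'$, where*

$$\bigl|w'-(\delta_\sigma\hat g)(e^{\sigma q}b)\bigr|\le C\sigma^k\quad\text{for some }\hat g\in G\text{ with }\|\hat g\|\le\rho-1.\tag{B2}$$

*Throughout these cycles the ensemble is equivalent to one within $C\sigma$ of $b$.*

*Proof.* Start from $w=(\delta_\sigma g)(b)$ and update $w$ by (B1). At each cycle let $S$ be the set of Taylor polynomials of the maps

$$\psi_{\mu^{\rm a},\,V^{1/2}UB^{-1}},\qquad U\in O(p).$$

As long as $w$ is $2M$-regular, these sets lie in a fixed compact set $\mathcal C$. The set $\pi S$ is the image of $\{Q_{\mu^{\rm a}}^{V^{1/2}U}\}$ under $Q\mapsto Q^{B^{-1}}$, which is a linear automorphism of $\mathcal Q$ with bounded inverse. By (H2), the hypotheses of Lemma 7 hold with a fixed $\gamma_1>0$.

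Take $L$ from that lemma, large enough that $\rho=\kappa L\ge6$. We choose $\sigma_0$ only after $L$ and $\rho$. The initial $w$ is $b+O(\sigma)$, and each of the $L$ cycles moves it by $O(\sigma)$. So for small $\sigma$ it does stay $2M$-regular and within $C\sigma$ of $b$.

Choose the matrices by Lemma 7. Let $\psi_0,\dots,\psi_{L-1}$ be the maps actually applied in (B1), and let $s\in G$ be the Taylor polynomial of their composition. These maps are centered at $c=\mu^{\rm a}+O(\sigma)$ instead of $\mu^{\rm a}$, so $s$ differs by $O(\sigma)$ from the product in Lemma 7. The norm is uniformly continuous on compact sets, and thus $\|sg\|\le\rho/2+1$ for small $\sigma$. Put $\hat g=sg\exp(-q)$. Then

$$\|\hat g\|\le\rho/2+2\le\rho-1.$$

The maps $\psi_{L-1}\circ\dots\circ\psi_0\circ g$ and $\hat g\circ e^q$ have the same Taylor polynomial of degree $k$, and their derivatives of order $k+1$ are uniformly bounded near $0$. They therefore differ by $O(|u|^{k+1})$. Set $u=\sigma b^{(i)}$, divide by $\sigma$, and use $\delta_\sigma e^q=e^{\sigma q}$ to obtain (B2). □

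The next two proofs differ in how they treat the error in (B2). The first absorbs it into $g$, and the second into $b$.

### *Proof of Theorem 1*

(i) Let $\Omega\subset(\mathbb R^p)^n$ be the set of ensembles with distinct nonzero members and invertible covariance. Its complement is a finite union of algebraic sets of codimension $p$ or $n-p$. Both numbers are at least two, so $\Omega$ is connected.

Choose translates $b_0,b_*\in\Omega$ of $z_0,z_*$. By Lemma 6(ii) and (iii), the fields of $\mathfrak g_1$, acting on all members at once, satisfy the Chow–Rashevskii condition on $\Omega$. So $b_0$ is joined to $b_*$ by a compact path $\Gamma\subset\Omega$ made of finitely many of their integral curves. All ensembles on $\Gamma$ are $M$-regular for some $M$. Subdivide the path as

$$b_{j+1}=e^{\sigma q_j}b_j,\qquad|q_j|\le1,$$

so that $b_J=b_*$ with $J\le C/\sigma$. Set $q_j=0$ for $j\ge J$.

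Take $k=n+1$. We show by induction that the matrices can be chosen so that

$$z_{jL}\sim(\delta_\sigma g_j)(b_j),\qquad\|g_j\|\le\rho,\qquad\text{for all }j\ge0.\tag{B3}$$

For $j=0$, let $g_0$ be the identity. Given (B3) for $j$, Lemma 8 with $q=q_j$ gives $w'$ and $\hat g$ satisfying (B2).

For $b\in\Gamma$, consider the map $h\mapsto h(b)$ from $G$ to $(\mathbb R^p)^n$. Its differential at the identity evaluates fields of $\mathfrak g_1\oplus\dots\oplus\mathfrak g_n$ at the members of $b$, and is onto by Lemma 6(iii). The element $\delta_\sigma\hat g$ is within $O(\sigma)$ of the identity. By the implicit function theorem, applied uniformly over the compact set $\Gamma$, there is $h\in G$ with

$$h(b_{j+1})=w'$$

whose coefficients are within $C\sigma^k$ of those of $\delta_\sigma\hat g$.

Put $g_{j+1}=\delta_{1/\sigma}h$. This dilation multiplies coefficients by at most $\sigma^{-(k-1)}$, so $g_{j+1}=\hat g+O(\sigma)$. Since $\|\hat g\|\le\rho-1$, uniform continuity gives $\|g_{j+1}\|\le\rho$ for all $\sigma$ below a threshold that does not depend on $j$. This proves (B3).

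For $t\ge JL$, the last assertion of Lemma 8 shows that $z_t$ is equivalent to an ensemble within $C\sigma$ of $b_*$. Standardizing gives $d(z_t,z_*)\le C\sigma$.

(ii) Standardized ensembles are $\sqrt n$-regular. Thus (2) gives $d(z_{t+1},z_t)\le C\sigma$, which proves the first claim.

For the second claim, consider a cycle with $\gamma(\mu_t^{\rm a},V_t)\ge\gamma_0$, and let $Q$ be the field in (2). All orthogonal conjugates of a field have the same norm, so $|Q|\ge\gamma_0$. The right side of (2) is an affine image of $z_{t+1}$ with bounded linear part. It is therefore within $Cd(z_{t+1},z_t)$ of an affine image of $z_t$. Hence

$$\sigma\inf_{F\text{ affine}}\max_i\bigl|Q(z_t^{(i)})-F(z_t^{(i)})\bigr|\le Cd(z_{t+1},z_t)+C\sigma^2.$$

By the hypothesis on $z_*$ and compactness of $O(p)$, there is $\varepsilon_0>0$ such that the infimum is at least $|Q|/C$ whenever $d(z_t,z_*)\le\varepsilon_0$. So for small $\sigma$, either $d(z_t,z_*)>\varepsilon_0$ or $d(z_{t+1},z_t)\ge\sigma/C$. There are infinitely many such cycles, and the triangle inequality finishes the proof. □

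### *Proof of Theorem 2*

For small $\sigma$, the map $\delta_\sigma\hat g$ is $C^1$-close to the identity on any fixed ball. So (B2) can be written exactly as

$$w'=(\delta_\sigma\hat g)(b'),\qquad|b'-e^{\sigma q}b|\le C\sigma^k.\tag{B4}$$

Lemma 8 can then be applied again to $(\hat g,b')$, provided that $b'$ is regular.

(i) We may assume $M\ge1$. Start from $b_0=z_0$ with $g$ the identity, and use Lemma 8 with regularity constant $2M$ and $q=0$ in every block. By (B4), $|b_j-z_0|\le Cj\sigma^k$. Hence $b_j$ is $2M$-regular for $j\le\sigma^{-k}/C$, and the stated bound follows.

The choices depend on the ensemble only through $\mu^{\rm a}$, $V$, $\bar w$ and $B$. Formula (B1) gives explicitly the affine map that carries $w$ to the forecast ensemble. Therefore $\bar w$ and $B$ can be computed recursively from the forecast means and covariances.

(ii) We first find shears that make $Z=z_0$ nearly Gaussian, then approximate them by quadratic flows, and finally make the filter follow those flows.

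*Step 1.* Since $Z_1$ has no atoms, there is a standard Gaussian vector $(\xi_2,\dots,\xi_p)$ that is a measurable function of $Z_1$. There is also a Lipschitz function $\varphi$ for which $(\varphi(\xi_2),\xi_2,\dots,\xi_p)$ is arbitrarily close to $N(0,I)$ in $W_2$. To see this, take $\varphi(s)=\varphi_0(rs)$, where $\varphi_0$ is Lipschitz, has period one, and is close in $L^2(0,1)$ to the normal quantile function. As $r\to\infty$, the variable $r\xi_2\bmod1$ becomes uniform and independent of $(\xi_2,\dots,\xi_p)$.

For a bounded scalar variable without atoms, the polynomials divisible by $s^2$ are dense in $L^2$ of its law. Choose such polynomials $f_j$ and a small $\eta>0$ so that

$$X_j=f_j(Z_1)+\eta Z_j$$

is close to $\xi_j$ in $L^2$, for $j\ge2$. Then $X_2$ is bounded and has a density. So we can likewise choose $f_1$ and $\eta'>0$ so that

$$X_1=f_1(X_2)+\eta'Z_1$$

is close to $\varphi(X_2)$ in $L^2$. In this way the standardization of $X$ can be brought within $\varepsilon/3$ of $N(0,I)$.

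Up to a diagonal linear map, $X$ is the image of $Z$ under the time-one flow of $\eta^{-1}\sum_{j\ge2}f_j(u_1)e_j$, followed by that of $\eta'^{-1}f_1(\eta u_2)e_1$. Each of these flows is the composition of the flows of its monomial terms, which are commuting shears of degree at least two.

*Step 2.* Let $v\in\mathfrak g_j$ be one of these shears. In the group $G$ of degree $j+1$, the Chow–Rashevskii theorem gives $\exp v=\exp q_m\cdots\exp q_1$ with $q_i\in\mathfrak g_1$. After dilation, uniformly on bounded sets,

$$e^{sq_m}\circ\dots\circ e^{sq_1}(u)=u+s^jv(u)+O(s^{j+1}).$$

With $s=r^{-1/j}$, this is an Euler step of length $1/r$ for $v$, with error $o(1/r)$. Its $r$-fold iterate converges to $e^v$ uniformly on bounded sets. Hence finitely many flows of fields in $\mathfrak g_1$ carry $Z$ to an ensemble whose standardization is within $2\varepsilon/3$ of $N(0,I)$. Every ensemble along this path is a diffeomorphic image of $Z$, and so has invertible covariance. By continuity, all of them are $M$-regular for one $M$.

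*Step 3.* Subdivide the path as in the proof of Theorem 1, and iterate Lemma 8 in the form (B4), with $k+1$ in place of $k$ and $2M$ in place of $M$. The distance $\epsilon_j$ between $b_j$ and the corresponding point of the path satisfies

$$\epsilon_{j+1}\le(1+C\sigma)\epsilon_j+C\sigma^{k+1}.$$

It is therefore $O(\sigma^k)$ during the $O(1/\sigma)$ blocks needed to reach the end. Afterwards take $q=0$. The further error up to time $\sigma^{-k}$ is $O(\sigma)$. Thus every $b_j$ is $2M$-regular, and the claim follows for small $\sigma$. □

### *Proof of Proposition 3*

(i) Write $Q=Q_m$, and let $\mathcal M(A)$ be the span of $\{Q^{AU}:U\in O(p)\}$. It depends only on $V=AA^{\rm T}$. The condition $\mathcal M(A)=\mathcal Q$ says that the operator $\int Q^{AU}\otimes Q^{AU}\,dU$ on $\mathcal Q$ has nonzero determinant. This determinant is a rational function of $A$, so it suffices to find one $A$ that satisfies the condition.

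Since $Q$ is not radial, there is a basis $v_1,\dots,v_p$ with $v_2=Q(v_1)$. Let $A_\eta$ have columns $\eta v_1,\eta^2v_2,\dots,\eta^2v_p$. Then

$$Q^{A_\eta}(u)=u_1^2e_2+O(\eta).$$

By Lemma 6(i), the orthogonal conjugates of $u_1^2e_2$ span the divergence-free quadratic fields. These are a complement to the space $\mathcal R$ of radial fields. So on a nonempty open set of matrices $A$, the space $\mathcal M(A)+\mathcal R$ contains all quadratic fields. In the constant-Jacobian case this already gives $\mathcal M(A)=\mathcal Q$.

In the other case, suppose that $\mathcal M(A)\ne\mathcal Q$ throughout this open set. The representation $\mathcal R\cong\mathbb R^p$ of $O(p)$ is irreducible, so $\mathcal Q/\mathcal M(A)\cong\mathbb R^p$. Hence a nonzero equivariant linear map $\mathcal Q\to\mathbb R^p$ annihilates $Q^A$. Every $O(p)$-invariant tensor of order four is a combination of products of Kronecker deltas, so this map is a combination of $\nabla\operatorname{div}$ and the Laplacian $\Delta$. The vectors $\nabla\operatorname{div}Q^A$ and $\Delta Q^A$ are therefore linearly dependent.

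Write $Q(u)=\Lambda(uu^{\rm T})$ with $\Lambda$ linear, and $\operatorname{div}Q(u)=a\cdot u$. By (3), $a\ne0$. The two vectors are $A^{\rm T}a$ and $2A^{-1}\Lambda(V)$. Multiplying both by $A$ gives

$$Va\wedge\Lambda(V)=0$$

on an open set of symmetric matrices $V$, and hence for all of them. Taking $V=uu^{\rm T}$ gives $(a\cdot u)\,u\wedge Q(u)=0$ for all $u$. So $Q$ is radial, a contradiction.

(ii) By analyticity, part (i) and Fubini's theorem, it suffices to show that $Q_m$ is not radial for some $m$. Suppose it is radial for all $m$, and put $\phi=|\det T'|^{-1/(p+1)}$. By (3),

$$\phi\,T''[u,u]=-2(u\cdot\nabla\phi)\,T'u.$$

This says that $\partial_i\partial_j(\phi T)=(\partial_i\partial_j\phi)T$. Symmetry of third derivatives then gives

$$(\partial_i\partial_j\phi)\,\partial_lT=(\partial_i\partial_l\phi)\,\partial_jT.$$

For $l\ne j$ the vectors $\partial_lT$ and $\partial_jT$ are independent, so all second derivatives of $\phi$ vanish. Thus $\phi$ and $\phi T$ are affine, and $T$ is linear fractional.

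(iii) Every ensemble $Oz_t$ with $O\in O(p)$ is a projective image of $z_0$. These images form a semialgebraic set of dimension at most $p(p+2)<np$. Its closure is a null set that is invariant under invertible affine maps. The standardization of any configuration outside this closure is at a positive distance from it. □

### *Proof of Theorem 4*

We use the classical relation between the Schwarzian derivative and cross-ratios (see de Melo and van Strien 1993, ch. IV). Put

$$\chi(x_1,x_2,x_3,x_4)=\log\left|\frac{(x_3-x_1)(x_4-x_2)}{(x_3-x_2)(x_4-x_1)}\right|,\qquad h(x,y)=\log\left|\frac{T(x)-T(y)}{x-y}\right|.$$

The function $h$ is smooth near the diagonal, and Taylor expansion gives $\partial_x\partial_yh(m,m)=\mathcal ST(m)/6$. The analysis step is affine, so it leaves $\chi$ unchanged for either sign of $U_t$. The forecast step changes $\chi$ by

$$h(x_1,x_3)+h(x_2,x_4)-h(x_2,x_3)-h(x_1,x_4)=\int_{x_1}^{x_2}\!\!\int_{x_3}^{x_4}\partial_x\partial_yh\,dy\,dx.\tag{B5}$$

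The analysis members lie in an interval of length $O(\sigma)$ around $\mu_t^{\rm a}$. For small $\sigma$, $T$ is monotone on this interval, so the members always keep or reverse their initial order. The integrand in (B5) also has the sign of $\mathcal ST$ there, and modulus at least $1/C$. Let $a,b,c>0$ be the successive distances between the analysis members $i<j<k<l$.

(i) With the members taken in the order $(i,j,k,l)$,

$$\chi=\log\frac{(a+b)(b+c)}{b(a+b+c)}>0.$$

By (B5), each cycle lowers $\chi$ by at least $ac/C$. The total decrease cannot exceed the initial value. Distances in the analysis ensemble are $\sigma V_t^{1/2}$ times those in $z_t$, which gives the stated sum. In a limit point, no two nonadjacent gaps between consecutive members can both be positive. This is the stated description.

(ii) With the members taken in the order $(i,l,k,j)$,

$$\chi=\log\frac{(a+b)(b+c)}{ac}>0.$$

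The two integrals in (B5) now have opposite orientations, so each cycle lowers $\chi$ by at least $b(a+b+c)/C$. This gives the stated sum. Finally take $(i,j,k,l)=(1,2,n-1,n)$. The range of a standardized ensemble is bounded below, so $z_t^{(n-1)}-z_t^{(2)}\to0$. □
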